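\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Exact Linear Rates and Asymptotically Optimal Tuning of the Alternating
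Proximity Mapping Method for Strongly Convex-Strongly Concave Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating proximal mapping method is a Chambolle--Pock iteration that
extrapolates in both variables. Ouyang gave sufficient conditions for its linear
convergence on strongly convex-strongly concave problems with bilinear coupling.
In terms of the condition number $\kappa$, the best factor that they certify for
the distance to the saddle-point is $1-1/\sqrt{\kappa}+O(1/\kappa)$.

We prove that the same method, suitably tuned, converges with the factor
$1/(1+\sqrt{3/\kappa})$, and that no constant parameters achieve
$1-\sqrt{3/\kappa}$. Its optimal leading constant is therefore exactly $\sqrt3$.
For equal extrapolation parameters in an explicit range, we give conditions that
are necessary and sufficient for a prescribed rate. The function values and the
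duality gap converge with the square of the rate, without averaging.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C25, 90C47; Secondary 47J25, 65K05.

\noindent{\bfseries Keywords:}
Saddle-Point Problems, Proximity Mapping, Worst-Case Linear Rate,
Sharp Step Sizes, Zames--Falb Multipliers
}

\section{Introduction}

Let $\Hc_1$ and $\Hc_2$ be real Hilbert spaces, and give $\Hc_1\times\Hc_2$ the
norm defined by $\norm{(x,y)}^2=\norm{x}^2+\norm{y}^2$. We fix positive numbers
$\mu,\nu,L$, put
\[
\kappa:=\frac{L^2}{\mu\nu},
\]
and consider all data $(K,g,h)$ of the following kind.

\begin{assumption}\label{ass}
The operator $K:\Hc_1\to\Hc_2$ is linear with $\norm K\le L$. The functions
$g:\Hc_1\to\R\cup\{+\infty\}$ and $h:\Hc_2\to\R\cup\{+\infty\}$ are proper and
lower semicontinuous, and
\[
g_0:=g-\tfrac{\mu}{2}\norm{\cdot}^2\quad\text{and}\quad
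h_0:=h-\tfrac{\nu}{2}\norm{\cdot}^2\quad\text{are convex.}
\]
\end{assumption}

The associated \emph{strongly convex-strongly concave saddle-point problem} is
\begin{equation}\label{eq:problem}
\min_{x\in\Hc_1}\ \max_{y\in\Hc_2}\ f(x,y),\qquad
f(x,y):=\innp{Kx,y}+g(x)-h(y).
\end{equation}
It has exactly one saddle-point $z^*=(x^*,y^*)$, because the optimality system
\begin{equation}\label{eq:opt}
-K^*y^*\in\partial g(x^*),\qquad Kx^*\in\partial h(y^*)
\end{equation}
asks for a zero of a maximally and strongly monotone operator \cite{BC}.

We study the alternating proximal mapping method of Ouyang \cite{Oy1,Oy2}, which
is recalled in \eqref{eq:alg}. It has step sizes $\tau,\sigma>0$ and extrapolation
parameters $\alpha,\beta\ge0$, and it generates points $z^k=(x^k,y^k)$.

\begin{definition}\label{def:rate}
Let $\rho\in(0,1)$. The method with parameters $(\tau,\sigma,\alpha,\beta)$
\emph{has rate $\rho$} if there is a constant $C$ such that
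\[
(\forall k\in\mathbf N)\qquad \norm{z^k-z^*}\le C\rho^k\norm{z^0-z^*}
\]
for all $\Hc_1,\Hc_2$, all data satisfying Assumption~\ref{ass}, and all starting
points $z^0$.
\end{definition}

The main theorems of \cite{Oy2} give, at best, the rate
$1-1/\sqrt\kappa+O(1/\kappa)$. We ask how fast the method really can be, and we
obtain the following answers.
\begin{enumerate}
\item With $\tau\mu=\sigma\nu$, $\tau\sigma L^2=3$, and an explicit $\alpha=\beta$
that tends to $1/14$ as $\kappa\to\infty$, the method has rate
$1/(1+\sqrt{3/\kappa})$. The constant $\sqrt 3$ is optimal: the infimum
$\rho_{\rm opt}$ of the rates over \emph{all} $(\tau,\sigma,\alpha,\beta)$ satisfies
\begin{equation}\label{eq:main}
1-\sqrt{3/\kappa}\ \le\ \rho_{\rm opt}\ \le\ \frac{1}{1+\sqrt{3/\kappa}}
\end{equation}
for every $\kappa>0$ (Theorem~\ref{thm:tuning}).

\item For $\alpha=\beta$ in an explicit interval, three inequalities are necessary
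and sufficient for rate $\rho$ (Theorem~\ref{thm:exact}). In particular, for every
$\alpha=\beta\ge1/12$, the method converges linearly on the whole class if and
only if
\[
\tau\sigma L^2(1+2\alpha)^2<(2+\tau\mu)(2+\sigma\nu)
\]
(Corollary~\ref{cor:threshold}).

\item Rate $\rho$ is equivalent to an $O(\rho^{2k})$ bound on the duality gap at
the last iterate, and it implies the same bound on $\abs{f(z^k)-f(z^*)}$
(Theorem~\ref{thm:values}). The factor for function values thus improves from
$1-1/\sqrt\kappa$ to $1-2\sqrt3/\sqrt\kappa$, up to $O(1/\kappa)$.
\end{enumerate}
Our necessary conditions hold for all $\alpha,\beta\ge 0$. Our sufficient
conditions concern $\alpha=\beta$, so they do not contain the parameter region of
\cite{Oy2}. Remark~\ref{rem:region} shows that constant parameters in that region
cannot give a better leading constant. We do not determine the best rate under
varying step sizes.

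\subsection{Related work}

The closest work is \cite{Oy2}. Its Theorems~3.1 and~3.2 prove
$\norm{z^k-z^*}^2=O(\xi^k)$. (The statements are printed without the squares, but
the proofs bound the squared distances.) With $L=\norm K$, $\tau=\sup_k\tau_k$ and
$\sigma=\sup_k\sigma_k$, their hypotheses imply
\begin{equation}\label{eq:oy}
\xi(1+2\tau\mu)\ge1,\qquad \xi(1+2\sigma\nu)\ge1,\qquad \xi\tau\sigma L^2<1,
\end{equation}
and hence $\kappa<4\xi/(1-\xi)^2$. For $\beta=0$ the method is that of Chambolle
and Pock \cite{CP11,CP16}, for which Tan \cite[Corollary~2]{Tan} had obtained the
same factor.

Upadhyaya, Berg Thomsen, Dieuleveut and Taylor \cite{UBDT} recently gave an
exactly optimal proximal-gradient method. Applied to the primal form of
\eqref{eq:problem}, it uses the gradient of the conjugate of $h$ and has the
factor $1-1/\sqrt{1+\kappa}$. To compare these results, write the range of
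condition numbers for which each guarantees the factor $\rho$ for the distance as
$\kappa<\Gamma(\rho)\,\rho/(1-\rho)^2$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & $\Gamma(\rho)$ & limit of $(1-\rho)\sqrt\kappa$\\
\hline
\cite{Oy2} and \cite{Tan} & $4\rho/(1+\rho)^2$ & $1$\\
\cite{UBDT} & $2-\rho$ & $1$\\
Theorem~\ref{thm:tuning} & $\max\{(3-\rho)^2/4,\ 3\rho\}$ & $\sqrt3$\\
\hline
\end{tabular}
\end{center}
Since $4\rho/(1+\rho)^2<2-\rho<(3-\rho)^2/4$ on $(0,1)$, our rate is strictly
better for every $\kappa$.

Our optimality statement is about the method \eqref{eq:alg}, and other iterations
can be faster. The general lower bound of Zhang, Hong and Zhang
\cite[Theorem~3.5]{ZHZ}, counted per pair of successive products with $K$ and
$K^*$, corresponds to $\Gamma=4$, that is, to the constant $2$. For $K=\Id$ this
factor is attained by the modified Peaceman--Rachford splitting of
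Brice\~no-Arias and Rold\'an \cite{BR}. By \eqref{eq:main}, no constant tuning of
\eqref{eq:alg} reaches it when $\kappa$ is large. In a similar spirit, Pokutta and
Stellato \cite{PS} determine the exact worst-case rate of Nesterov's method.

Enlarged step sizes have been studied for $\beta=0$. For merely convex $g$ and
$h$, Banert, Upadhyaya and Giselsson \cite{BUG} prove weak convergence when
$\alpha>1/2$ and $\tau\sigma L^2<4/(1+2\alpha)$. They show sharpness by a linear
example with an eigenvalue at $-1$, an idea that we reuse in
Proposition~\ref{prop:nec}(ii). Upadhyaya \cite{U} treats $0<\alpha\le1/2$. Both
ranges lie within $\tau\sigma L^2<2$. A condition shaped like the one in
Corollary~\ref{cor:threshold}(i) appears in \cite{WC} for weakly convex-strongly
concave problems, with $\beta=0$ and $\alpha\sigma\nu\ge1$.

Our upper bounds follow the multiplier technique of Zames and Falb \cite{ZF},
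whose exponentially weighted forms were applied to optimization methods in
\cite{LRP,MSE}. What is new here is the explicit family \eqref{eq:n}, which
reduces the analysis of \eqref{eq:alg} to the sign of one quadratic polynomial.
Cycles on roots of unity, as in Proposition~\ref{prop:nec}(iii), were used against
the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{GTD}. None of our
proofs depends on these papers.

\subsection{Notation}

We write $\mathbf N=\{0,1,2,\dots\}$. The adjoint of $K$ is $K^*$, the
subdifferential of $g$ is $\partial g$, and
$\Prox_{\tau g}=(\Id+\tau\partial g)^{-1}$. We put $R:=\norm{z^0-z^*}$. The letter
$C$ denotes constants that may change from line to line. They depend on
$\mu,\nu,L$ and on the scalar parameters under discussion, but not on the spaces,
on $(K,g,h)$, on $z^0$, or on the iteration counter. The symbol $\int$ means
integration over the circle $\abs w=1$ with respect to normalized arc length.

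\subsection{Outline}

Section~\ref{sec:prelim} proves two estimates, one from the convexity of $g_0$ and
$h_0$ and one for the linear part of the iteration. Section~\ref{sec:iter}
combines them, constructs the worst-case examples, and proves the results on the
iterates. Section~\ref{sec:values} deals with function values.

\section{Preliminaries}\label{sec:prelim}

We shall need the easy half of Szeg\H{o}'s theorem \cite{GS} for vector
coefficients. Real Hilbert spaces are complexified whenever we form Fourier
series.

\begin{fact}\label{fact:szego}
Let $W\ge0$ be continuous on the unit circle with $\log W$ integrable, and let
$E_1,\dots,E_J$ belong to a real Hilbert space. Then
\[
\int W(w)\Big\lVert\sum_{k=1}^JE_kw^k\Big\rVert^2\ \ge\
\norm{E_J}^2\exp\int\log W .
\]
\end{fact}

\begin{proof}
We may assume $E_J\ne0$. The polynomial
$\phi(w):=\sum_k\innp{E_k,E_J}w^k/\norm{E_J}$ has leading coefficient $\norm{E_J}$
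and satisfies $\abs{\phi(w)}\le\norm{\sum_kE_kw^k}$. Since
$\int\log\abs{w-r}\ge0$ for each complex $r$, factoring $\phi$ gives
$\int\log\abs\phi\ge\log\norm{E_J}$. Now use Jensen's inequality
$\int W\abs\phi^2\ge\exp\int\log(W\abs\phi^2)$.
\end{proof}

\subsection{Alternating Proximal Mapping Method}

Given $z^0=(x^0,y^0)$, put $x^{-1}:=\bar x^0:=x^0$. With constant parameters, the
method of \cite{Oy1,Oy2} computes, for $k\in\mathbf N$,
\begin{equation}\label{eq:alg}
\begin{aligned}
y^{k+1}&=\Prox_{\sigma h}(y^k+\sigma K\bar x^k),&\qquad
\bar y^{k+1}&=y^{k+1}+\beta(y^{k+1}-y^k),\\
x^{k+1}&=\Prox_{\tau g}(x^k-\tau K^*\bar y^{k+1}),&
\bar x^{k+1}&=x^{k+1}+\alpha(x^{k+1}-x^k).
\end{aligned}
\end{equation}
Thus, for each $k\ge1$, there are $u^k\in\partial g_0(x^k)$ and
$v^k\in\partial h_0(y^k)$ such that
\begin{equation}\label{eq:lin}
\begin{aligned}
(1+\tau\mu)x^k-x^{k-1}+\tau K^*\big((1+\beta)y^k-\beta y^{k-1}\big)&=-\tau u^k,\\
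(1+\sigma\nu)y^k-y^{k-1}-\sigma K\big((1+\alpha)x^{k-1}-\alpha x^{k-2}\big)
&=-\sigma v^k.
\end{aligned}
\end{equation}
By \eqref{eq:opt}, the constant sequence $z^*$ satisfies the same equations with
$u^*:=-K^*y^*-\mu x^*\in\partial g_0(x^*)$ and
$v^*:=Kx^*-\nu y^*\in\partial h_0(y^*)$. Proximity mappings are nonexpansive, so
\eqref{eq:alg} and \eqref{eq:lin} give
\begin{equation}\label{eq:early}
\norm{z^k-z^*}+\norm{u^k-u^*}+\norm{v^k-v^*}\le CR\qquad(k=1,2,3).
\end{equation}

The analysis uses two auxiliary numbers $\theta>0$ and $\varepsilon\ge0$, through
the weights
\begin{equation}\label{eq:n}
n_0:=\tfrac12+\theta+\varepsilon,\qquad
n_1:=\tfrac12-\theta-2\varepsilon,\qquad n_2:=\varepsilon .
\end{equation}
Note that $n_0+n_1+n_2=1$.

\begin{definition}\label{def:adm}
Let $\rho\in(0,1)$ and $\lambda:=\rho+1/\rho$. The pair $(\theta,\varepsilon)$ is
\emph{$\rho$-admissible} if
\[
\text{(A)}\quad \lambda\varepsilon\le n_1\le\frac1{1+\lambda},
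\qquad\text{or}\qquad
\text{(B)}\quad \varepsilon=0\ \text{ and }\
\frac12<\theta\le\frac{1+\rho}{2(1-\rho)}.
\]
\end{definition}

In both cases
\begin{equation}\label{eq:dominant}
\varepsilon\le\tfrac14\qquad\text{and}\qquad n_0-\abs{n_1}-n_2>0,
\end{equation}
the last quantity being $2\theta+2\varepsilon$ in case (A) and $1$ in case (B).

\subsection{Properties of Iteration Points}

In case (A) we work with increments, and in case (B) with errors. To treat both at
once, put
\[
\delta x^k:=x^k-x^{k-1}\ \text{ in case (A)},\qquad
\delta x^k:=x^k-x^*\ \text{ in case (B)},
\]
and define $\delta y^k,\delta z^k,\delta u^k,\delta v^k$ in the same way. By
linearity, these sequences satisfy \eqref{eq:lin} for $k\ge3$.

\begin{lemma}\label{lem:convex}
Let $(\theta,\varepsilon)$ be $\rho$-admissible, and set
\[
I_k:=\sum_{j=0}^2n_j\rho^j\innp{\delta u^k,\delta x^{k-j}},\qquad
I'_k:=\sum_{j=0}^2n_j\rho^j\innp{\delta v^k,\delta y^{k-j}}.
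\]
Then, for every $J\ge4$,
\[
\sum_{k=4}^J\rho^{-2k}I_k\ge-CR^2\qquad\text{and}\qquad
\sum_{k=4}^J\rho^{-2k}I'_k\ge-CR^2 .
\]
\end{lemma}

\begin{proof}
The two proofs are identical, so we treat $I_k$. Put $m_j:=n_j\rho^j$. It is
enough to find numbers $P_k\ge0$ $(k\ge3)$ with $P_3\le CR^2$ and
\begin{equation}\label{eq:storage}
I_k\ge P_k-\rho^2P_{k-1}\qquad(k\ge4),
\end{equation}
because the sum then telescopes and is at least $-\rho^{-6}P_3$.

\emph{Case} (A). For $k\ge1$ and $k-j\ge1$, let
\[
b_j(k):=g_0(x^{k-j})-g_0(x^k)-\innp{u^k,x^{k-j}-x^k}.
\]
Then $b_0(k)=0$, and convexity gives
\begin{equation}\label{eq:breg}
0\le b_j(k)\le\innp{u^{k-j}-u^k,x^{k-j}-x^k}.
\end{equation}
For $k\ge4$ and $j\in\{0,1,2\}$, cancelling the function values shows that
\[
\innp{\delta u^k,\delta x^{k-j}}=b_{j+1}(k)-b_j(k)-b_j(k-1)+b_{j-1}(k-1).
\]
Multiply by $m_j$, sum over $j$, and discard the nonnegative terms
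$m_0b_{-1}(k-1)$ and $m_2b_3(k)$. With
$P_k:=(m_0-m_1)b_1(k)+(m_1-m_2)b_2(k)$, this yields
\[
I_k\ge P_k-(m_1-m_2)b_1(k-1)-m_2b_2(k-1).
\]
Condition (A) says that $\lambda n_2\le n_1$ and $\lambda n_1\le n_0+n_2$, or
equivalently
\[
m_2\le\rho^2(m_1-m_2)\qquad\text{and}\qquad m_1-m_2\le\rho^2(m_0-m_1).
\]
As $m_2\ge0$, we get $P_k\ge0$ and \eqref{eq:storage}. The bound $P_3\le CR^2$
follows from \eqref{eq:early} and \eqref{eq:breg}.

\emph{Case} (B). Here $m_2=0$ and $-\rho^2m_0\le m_1\le0$. Let
$B_k:=g_0(x^k)-g_0(x^*)-\innp{u^*,x^k-x^*}$. Convexity gives
\[
\innp{u^k-u^*,x^k-x^*}\ge B_k\ge0,\qquad
\innp{u^k-u^*,x^k-x^{k-1}}\ge B_k-B_{k-1}.
\]
Therefore
\begin{align*}
I_k&=(m_0+m_1)\innp{u^k-u^*,x^k-x^*}-m_1\innp{u^k-u^*,x^k-x^{k-1}}\\
&\ge m_0B_k+m_1B_{k-1}\ge m_0(B_k-\rho^2B_{k-1}).
\end{align*}
Take $P_k:=m_0B_k$. Again $P_3\le CR^2$ by \eqref{eq:early}.
\end{proof}

\subsection{Applications of Parseval's Identity}

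Let $S$ be the delay on sequences indexed by the integers, so that
$(SX)_k=X_{k-1}$. Put
\[
N:=n_0+n_1S+n_2S^2,\qquad Q:=1+\theta-\theta S,\qquad
a:=(1+2\theta)\Big(\frac\theta2+\varepsilon\Big).
\]

\begin{lemma}\label{lem:linear}
Let $\theta>0$ and $\varepsilon\ge0$ satisfy \eqref{eq:dominant}, and let $t\ge0$
satisfy
\begin{equation}\label{eq:p}
(\forall s\in[0,2])\qquad p(s):=\varepsilon s^2-ats+2\theta\ge0 .
\end{equation}
Let $c_1,c_2\ge0$, and let $T:\Hc_1\to\Hc_2$ be linear with
$\norm T^2\le t^2(1+\frac{c_1}2)(1+\frac{c_2}2)$. Let $Z_k=(X_k,Y_k)$ be a
sequence in $\Hc_1\times\Hc_2$ that vanishes for $k\le0$, and define
\begin{equation}\label{eq:UV}
U:=(c_1+1-S)X+T^*QY,\qquad V:=(c_2+1-S)Y-TSQX .
\end{equation}
Suppose that
\begin{equation}\label{eq:supply}
(\forall J\ge1)\qquad
\sum_{k=1}^J\big(\innp{U_k,(NX)_k}+\innp{V_k,(NY)_k}\big)\le M .
\end{equation}
Then $\sup_k\norm{Z_k}^2\le CM$, where $C$ depends only on $\theta,\varepsilon,t$.
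\end{lemma}

\begin{proof}
\emph{Step 1: a square-summable continuation.} By \eqref{eq:dominant}, $N^{-1}$ is
a power series in $S$, and the absolute values of its coefficients sum to at most
$(n_0-\abs{n_1}-n_2)^{-1}$. Fix $J\ge1$. Let $E_k:=(NZ)_k$ for $k\le J$ and
$E_k:=0$ for $k>J$. Then $\tilde Z=(\tilde X,\tilde Y):=N^{-1}E$ is square
summable and agrees with $Z$ for $k\le J$. Form $\tilde U,\tilde V$ from
$\tilde Z$ by \eqref{eq:UV}. These formulas involve no future terms, so
$\tilde U,\tilde V$ agree with $U,V$ for $k\le J$. Since $N\tilde Z$ vanishes
after $J$, \eqref{eq:supply} gives
\begin{equation}\label{eq:l2}
M\ge\langle\tilde U,N\tilde X\rangle_{\ell^2}
+\langle\tilde V,N\tilde Y\rangle_{\ell^2}.
\end{equation}

\emph{Step 2: three identities.} Under the transform
$\hat X(w):=\sum_k\tilde X_kw^k$, the operators $S,N,Q$ become multiplication by
$w$, $N(w)$, $Q(w)$. Let $\abs w=1$ and $s:=\abs{1-w}\in[0,2]$. From
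$\re w=1-s^2/2$ and $\re (w^2)=1-2s^2+s^4/2$ we obtain
\begin{align}
d:=\re\big((1-w)\overline{N(w)}\big)&=\theta s^2+\tfrac12\varepsilon s^4,
\label{eq:id1}\\
\re N(w)&=\tfrac12d+(1-\tfrac14s^2)(1-\varepsilon s^2)\ \ge\ \tfrac12d.
\label{eq:id2}
\end{align}
Moreover, \eqref{eq:n} gives $\theta n_0+(1+\theta)n_2=a$ and
$(1+\theta)n_0-(1+2\theta)n_1+\theta n_2=3a$. Hence
\begin{equation}\label{eq:id3}
\overline{Q(w)}N(w)-wQ(w)\overline{N(w)}
=-a\bar w+3a-3aw+aw^2=-a\bar w(1-w)^3 .
\end{equation}

\emph{Step 3: the estimate.} The terms of \eqref{eq:l2} that contain $T$ add up to
$\langle\tilde Y,(Q^*N-N^*SQ)T\tilde X\rangle_{\ell^2}$, and the symbol of
$Q^*N-N^*SQ$ is \eqref{eq:id3}. Put $A_1:=(1+\frac{c_1}2)^{1/2}\norm{\hat X}$ and
$A_2:=(1+\frac{c_2}2)^{1/2}\norm{\hat Y}$. Parseval's identity and
\eqref{eq:id1}--\eqref{eq:id3} give
\begin{align*}
M&\ge\int\Big((d+c_1\re N)\norm{\hat X}^2+(d+c_2\re N)\norm{\hat Y}^2
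-as^3\norm T\norm{\hat X}\norm{\hat Y}\Big)\\
&\ge\int\Big(d(A_1^2+A_2^2)-ats^3A_1A_2\Big)
\ \ge\ \int\tfrac12s^2p(s)(A_1^2+A_2^2).
\end{align*}
By \eqref{eq:p}, and because
$A_1^2+A_2^2\ge\norm{\sum_kE_kw^k}^2/\abs{N(w)}^2$, it follows that
\[
M\ge\int W(w)\Big\lVert\sum_{k=1}^JE_kw^k\Big\rVert^2,\qquad
W(w):=\frac{s^2p(s)}{2\abs{N(w)}^2}.
\]
For $w=\mathrm e^{\mathrm i\varphi}$ with $\varphi\in[0,2\pi]$ we have
$s=2\sin(\varphi/2)$. So $W$ is an analytic function of $\varphi$ on this closed
interval, and it is not identically zero since $p(0)>0$. Thus $\log W$ is
integrable, and Fact~\ref{fact:szego} gives
\[
\norm{(NZ)_J}^2\le M\exp\Big(-\int\log W\Big).
\]
This holds for every $J$. Applying $N^{-1}$ finishes the proof.
\end{proof}

\section{Linear Convergence of Iteration Points}\label{sec:iter}

Lemmas~\ref{lem:convex} and~\ref{lem:linear} combine into the following criterion,
from which all our upper bounds follow.

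\begin{proposition}\label{prop:suff}
Let $\alpha=\beta>0$ and $\rho\in(0,1)$. Suppose that $\rho(1+\tau\mu)\ge1$,
$\rho(1+\sigma\nu)\ge1$, and $\eta:=\rho-\alpha(1-\rho)>0$. Define $\theta>0$ and
$t>0$ by
\begin{equation}\label{eq:thetat}
\theta:=\frac\alpha\eta,\qquad
t^2:=\frac{4\tau\sigma L^2\eta^2}
{\rho(1+\rho+\rho\tau\mu)(1+\rho+\rho\sigma\nu)} .
\end{equation}
If there is $\varepsilon\ge0$ such that $(\theta,\varepsilon)$ is
$\rho$-admissible and \eqref{eq:p} holds, then the method has rate $\rho$.
\end{proposition}

\begin{proof}
Put $c_1:=\rho(1+\tau\mu)-1$, $c_2:=\rho(1+\sigma\nu)-1$, and
$T:=\eta\sqrt{\tau\sigma/\rho}\,K$. These satisfy the hypotheses of
Lemma~\ref{lem:linear}. Let $Z_k:=0$ for $k\le0$, and
\[
X_k:=\frac{\rho^{-k}}{\sqrt\tau}\,\delta x^k,\qquad
Y_k:=\frac{\rho^{1/2-k}}{\sqrt\sigma}\,\delta y^k\qquad(k\ge1).
\]
We have $\eta(1+\theta)=\rho(1+\alpha)$ and $\eta\theta=\alpha$. Hence, for
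$k\ge4$, \eqref{eq:UV} and \eqref{eq:lin} give
\begin{align*}
U_k&=\frac{\rho^{1-k}}{\sqrt\tau}\Big((1+\tau\mu)\delta x^k-\delta x^{k-1}
+\tau K^*\big((1+\alpha)\delta y^k-\alpha\,\delta y^{k-1}\big)\Big)
=-\sqrt\tau\rho^{1-k}\delta u^k,\\
V_k&=\frac{\rho^{3/2-k}}{\sqrt\sigma}\Big((1+\sigma\nu)\delta y^k-\delta y^{k-1}
-\sigma K\big((1+\alpha)\delta x^{k-1}-\alpha\,\delta x^{k-2}\big)\Big)
=-\sqrt\sigma\rho^{3/2-k}\delta v^k.
\end{align*}
So for $k\ge4$ the $k$th term in \eqref{eq:supply} equals
$-\rho^{-2k}(\rho I_k+\rho^2I'_k)$. The first three terms are at most $CR^2$ by
\eqref{eq:early}. By Lemma~\ref{lem:convex}, \eqref{eq:supply} holds with
$M=CR^2$, and Lemma~\ref{lem:linear} yields $\norm{\delta z^k}\le C\rho^kR$ for
$k\ge1$.

In case (B) this is the claim. In case (A) the increments are summable, so $(z^k)$
has a limit $z^\infty$, and $\norm{z^k-z^\infty}\le C\rho^kR/(1-\rho)$. Passing to
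the limit in \eqref{eq:alg} shows that $z^\infty$ satisfies \eqref{eq:opt}. Hence
$z^\infty=z^*$.
\end{proof}

Three examples, of dimension at most two in each variable, limit what the method
can do.

\begin{proposition}\label{prop:nec}
Let $\tau,\sigma>0$ and $\alpha,\beta\ge0$ be arbitrary.
\begin{enumerate}
\item If the method has rate $\rho$, then $\rho(1+\tau\mu)\ge1$ and
$\rho(1+\sigma\nu)\ge1$.
\item If the method has rate $\rho$, then
\[
\tau\sigma L^2(\alpha+\rho+\rho\alpha)(\beta+\rho+\rho\beta)
\le\rho(1+\rho+\rho\tau\mu)(1+\rho+\rho\sigma\nu).
\]
If $\tau\sigma L^2(1+2\alpha)(1+2\beta)\ge(2+\tau\mu)(2+\sigma\nu)$, then
$z^k\not\to z^*$ for some data and some $z^0$.
\item If $\tau\sigma L^2\ge3(1+\tau\mu)(1+\sigma\nu)$, then $(z^k)$ is a
nonconstant sequence of period three for some data and some $z^0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Take $\Hc_1=\Hc_2=\R$, $g_0=h_0=0$, and $K=0$. Then $z^*=0$,
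$x^k=(1+\tau\mu)^{-k}x^0$, and $y^k=(1+\sigma\nu)^{-k}y^0$.

(ii): Take the same data, but with $K=L$. The state $\zeta^k:=(x^k,x^{k-1},y^k)$
evolves by a fixed real $3\times3$ matrix. Substituting geometric sequences into
\eqref{eq:lin} shows that every nonzero root of
\[
\chi(r):=r\big((1+\tau\mu)r-1\big)\big((1+\sigma\nu)r-1\big)
+\tau\sigma L^2\big((1+\alpha)r-\alpha\big)\big((1+\beta)r-\beta\big)
\]
is an eigenvalue of this matrix. Let $r$ be a negative root and $l$ a left
eigenvector for it, so that $\innp{l,\zeta^k}=r^k\innp{l,\zeta^0}$.

We claim that $\innp{l,\zeta^0}\ne0$ for some initial state with $x^{-1}=x^0$.
Otherwise $l$ is a multiple of $(1,-1,0)$, which forces $x^1=x^0$ for every
starting point. But $z^0=(1,0)$ gives $\bar y^1>0$ and $x^1<1$.

Hence a root $r<-\rho$ excludes rate $\rho$, and a root $r\le-1$ excludes
convergence to $z^*=0$. Since $\chi(r)\to-\infty$ as $r\to-\infty$, rate $\rho$
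requires $\chi(-\rho)\le0$, and convergence requires $\chi(-1)<0$. These are the
two assertions.

(iii): Identify $\Hc_1=\Hc_2=\R^2$ with the complex plane, and let $K=L\Id$. Put
$\omega:=\mathrm e^{2\pi\mathrm i/3}$ and $q:=\bar\omega$, so that $(1-q)^2=-3q$.
Let $\Delta$ be the solid triangle with vertices $1,\omega,\omega^2$. Its normal
cone at $1$ is the sector $\Sigma$ of half-angle $\pi/3$ about the positive real
axis, which contains $1$ and $-q=\mathrm e^{\pi\mathrm i/3}$. Set
\[
\gamma_1:=1+\tau\mu,\qquad
\gamma_2:=\frac{\tau\sigma L^2}{3\gamma_1}\ge1+\sigma\nu,\qquad
x^0:=1,\qquad y^0:=-\frac{\gamma_1(1-q)}{\tau L}.
\]
Then
\begin{equation}\label{eq:cycle}
-\tau Ly^0=\gamma_1(1-q)x^0,\qquad \sigma Lqx^0=\gamma_2(1-q)y^0 .
\end{equation}
Let $g_0$ and $h_0$ be the indicator functions of the triangles $x^0\Delta$ and
$y^0\Delta$.

We check that $x^k=\omega^kx^0$ and $y^k=\omega^ky^0$ satisfy \eqref{eq:alg}. For
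these sequences $\partial g_0(x^k)=x^k\Sigma$ and $\partial h_0(y^k)=y^k\Sigma$.
Also $\bar y^{k+1}=(1+\beta(1-q))y^{k+1}$ and $\bar x^k=(1+\alpha'(1-q))x^k$,
where $\alpha'=0$ if $k=0$ and $\alpha'=\alpha$ otherwise. By \eqref{eq:cycle} and
$(1-q)^2=-3q$,
\begin{align*}
y^k+\sigma L\bar x^k-(1+\sigma\nu)y^{k+1}
&=y^{k+1}\Big[(\gamma_2-1-\sigma\nu)+\big(\gamma_2(1+3\alpha')-1\big)(-q)\Big],\\
x^k-\tau L\bar y^{k+1}-(1+\tau\mu)x^{k+1}
&=x^{k+1}\Big[\big(\gamma_1(1+3\beta)-1\big)(-q)\Big].
\end{align*}
Both brackets are nonnegative combinations of $1$ and $-q$, so they lie in
$\Sigma$. These inclusions are the optimality conditions that characterize the two
proximal steps.
\end{proof}

When $\alpha=\beta$ is neither too small nor too large, the first two examples are
already the worst cases.

\begin{theorem}\label{thm:exact}
Let $\rho\in(0,1)$ and $\tau,\sigma>0$, and suppose that
\begin{equation}\label{eq:window}
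\frac1{12}\le\alpha=\beta\le\frac{\rho(1+\rho)}{(1-\rho)(3+\rho)} .
\end{equation}
Then the method has rate $\rho$ if and only if
\begin{equation}\label{eq:iff}
\begin{gathered}
\rho(1+\tau\mu)\ge1,\qquad\rho(1+\sigma\nu)\ge1,\\
\tau\sigma L^2(\alpha+\rho+\rho\alpha)^2
\le\rho(1+\rho+\rho\tau\mu)(1+\rho+\rho\sigma\nu).
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:nec}(i) and (ii). For sufficiency we apply
Proposition~\ref{prop:suff}.

The upper bound in \eqref{eq:window} can be written as
$2\alpha(1-\rho)\le(1+\rho)\eta$. It gives $\eta>0$ and
$\theta\le(1+\rho)/(2(1-\rho))$. Since $\eta\le\rho$ and $\lambda-1\le1/\rho$, the
lower bound gives
\begin{equation}\label{eq:thetalow}
\theta\ge\frac1{12\rho}\ge\frac{\lambda-1}{12}.
\end{equation}

We next find $\varepsilon\in[0,\theta/2]$ such that $(\theta,\varepsilon)$ is
$\rho$-admissible. Put
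$\theta_0:=\frac12-\frac1{1+\lambda}=\frac{\lambda-1}{2(\lambda+1)}$. If
$\theta\ge\theta_0$, take $\varepsilon=0$. Then (A) holds when $\theta\le1/2$, and
(B) holds otherwise. If $\theta<\theta_0$, take $\varepsilon=(\theta_0-\theta)/2$,
so that $n_1=1/(1+\lambda)$. As $\lambda>2$, \eqref{eq:thetalow} gives
$\theta_0\le2\theta$, that is, $\varepsilon\le\theta/2$. It also gives
\[
0<\lambda(1+\lambda)\varepsilon\le\frac{\lambda(\lambda-1)(5-\lambda)}{24}.
\]
Thus $\lambda<5$. Since $(\lambda-1)(5-\lambda)\le4$, the right-hand side is less
than $1$, and (A) holds.

Finally, $\eta(1+2\theta)=\alpha+\rho+\rho\alpha$, so the last inequality of
\eqref{eq:iff} says that $t(1+2\theta)\le2$. Hence, for $s\in[0,2]$,
\[
p(s)\ge\varepsilon s^2-(\theta+2\varepsilon)s+2\theta
=(2-s)(\theta-\varepsilon s)\ge0 . \qedhere
\]
\end{proof}

For large $\kappa$, the best leading constant is reached with $\alpha=\beta$
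slightly below $1/12$, where the three-cycle becomes the obstruction. The next
theorem proves \eqref{eq:main}.

\begin{theorem}\label{thm:tuning}
The following hold for every $\kappa>0$.
\begin{enumerate}
\item If the method has rate $\rho$ for some $\tau,\sigma>0$ and
$\alpha,\beta\ge0$, then $\rho>1-\sqrt{3/\kappa}$.
\item Let $\rho\in(0,1)$ satisfy $4\kappa(1-\rho)^2\le\rho(3-\rho)^2$. With
$\tau\mu=\sigma\nu=1/\rho-1$ and $\alpha=\beta=\rho/(3-\rho)$, the method has rate
$\rho$.
\item Let
\[
\tau=\frac1L\sqrt{\frac{3\nu}\mu},\qquad
\sigma=\frac1L\sqrt{\frac{3\mu}\nu},\qquad
\rho=\frac1{1+\sqrt{3/\kappa}},\qquad
\alpha=\beta=\frac{\rho\theta}{1+\theta(1-\rho)},
\]
where $\theta=\frac12$ if $\kappa<3$, and
$\theta=\frac{\lambda-1}{2(3\lambda+1)}$ with $\lambda=\rho+1/\rho$ if
$\kappa\ge3$. Then the method has rate $\rho$.
\end{enumerate}
The parameters in \textup{(ii)} and \textup{(iii)} admit no rate smaller than the
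stated one.
\end{theorem}

\begin{proof}
(i): Proposition~\ref{prop:nec}(iii) forces
$\tau\sigma L^2<3(1+\tau\mu)(1+\sigma\nu)$. Together with
Proposition~\ref{prop:nec}(i), this gives
\[
(1-\rho)^2\le\frac{\tau\mu}{1+\tau\mu}\cdot\frac{\sigma\nu}{1+\sigma\nu}
<\frac{3\mu\nu}{L^2}=\frac3\kappa .
\]

In (ii) and (iii) we have $\rho(1+\tau\mu)=\rho(1+\sigma\nu)=1$, so the last
sentence of the theorem follows from Proposition~\ref{prop:nec}(i). In both parts
$\alpha=\rho\theta/(1+\theta(1-\rho))$, with $\theta=1/2$ in (ii). This $\theta$ is
the one in \eqref{eq:thetat}, and
\[
\eta=\frac{\rho}{1+\theta(1-\rho)},\qquad
t^2=\frac{\tau\sigma L^2\eta^2}{\rho}
=\frac{\kappa(1-\rho)^2}{\rho\,(1+\theta(1-\rho))^2}.
\]
It remains to choose $\varepsilon$ in Proposition~\ref{prop:suff}.

(ii): The pair $(1/2,0)$ satisfies (A). The hypothesis says that $t\le1$, so
$p(s)=1-ts/2\ge0$ on $[0,2]$.

(iii): Here $\kappa(1-\rho)^2=3\rho^2$. If $\kappa<3$, then $\rho<1/2$, so
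$12\rho\le(3-\rho)^2$ and (ii) applies.

Let $\kappa\ge3$. Then $\rho\ge1/2$, $2<\lambda\le5/2$, and
$1/14<\theta\le3/34$. Take $\varepsilon:=\lambda\theta/(1+\lambda)$. We have
\[
\theta+2\varepsilon=\frac{(3\lambda+1)\theta}{1+\lambda}
=\frac{\lambda-1}{2(1+\lambda)},\qquad
1+2\theta=\frac{4\lambda}{3\lambda+1}.
\]
Hence $n_1=1/(1+\lambda)$ and $a=2\varepsilon$. Since
$\lambda^2\theta\le75/136<1$, we also have $\lambda\varepsilon\le n_1$, so (A)
holds. Moreover,
\[
p(s)=\varepsilon\Big(s^2-2ts+2+\frac2\lambda\Big),\qquad
t^2\le3\rho\le2+\frac{2\rho}{1+\rho^2}=2+\frac2\lambda .
\]
Therefore $p(s)\ge\varepsilon(s-t)^2\ge0$.
\end{proof}

\begin{remark}\label{rem:region}
Suppose that constant parameters satisfy \eqref{eq:oy}, and let
$m:=\min\{\tau\mu,\sigma\nu\}$. Then $m^2\kappa\le\tau\sigma L^2<1+2m$, so
$m<(1+\sqrt{1+\kappa})/\kappa$. By Proposition~\ref{prop:nec}(i), every rate of
such a method is at least $1-1/\sqrt\kappa-O(1/\kappa)$. The gain in
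Theorem~\ref{thm:tuning} thus requires step sizes that \cite{Oy2} excludes.
\end{remark}

\begin{remark}
The prefactor in Theorem~\ref{thm:tuning}(iii) is $O(\sqrt\kappa)$ for
$\kappa\ge3$, if distances are measured by
$(\mu\norm x^2+\nu\norm y^2)^{1/2}$. To see this, pass to the variables
$x/\sqrt\tau$ and $y/\sqrt\sigma$. Both step sizes become $1$, the moduli are at
most $1$, and the coupling has norm at most $\sqrt3$. As $\rho\ge1/2$ and
$\alpha\le1$, the constants in \eqref{eq:early} and Lemma~\ref{lem:convex} are
absolute. So is the constant in Lemma~\ref{lem:linear}, because $\theta\ge1/14$,
$\varepsilon\ge1/21$, $\abs{N(w)}\le1$, and
$p(s)\ge\varepsilon(s^2-t^2)^2/16$, where $s$ and $\abs{s^2-t^2}$ are moduli of
monic polynomials in $w$. The only other factor is
$1/(1-\rho)=1+\sqrt{\kappa/3}$.
\end{remark}

We end this section with simpler conditions, in which $\alpha$ and $\beta$ do not
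depend on $\mu$ and $\nu$.

\begin{corollary}\label{cor:threshold}
Let $\tau,\sigma>0$.
\begin{enumerate}
\item Let $\alpha=\beta\ge1/12$. If
$\tau\sigma L^2(1+2\alpha)^2<(2+\tau\mu)(2+\sigma\nu)$, then the method has some
rate $\rho<1$. Otherwise $z^k\not\to z^*$ for some data and some $z^0$.
\item If $\alpha=\beta=1/14$ and $\tau\sigma L^2\le3$, then the method has some
rate $\rho<1$, whatever $\mu,\nu>0$ are. For no $\alpha,\beta\ge0$ is this true
with a constant larger than $3$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): Under the strict inequality, \eqref{eq:window} and \eqref{eq:iff} hold for
$\rho$ close to $1$. The converse is Proposition~\ref{prop:nec}(ii).

(ii): In Proposition~\ref{prop:suff}, define $\varepsilon$ by
$n_1=1/(1+\lambda)$ and let $\rho\uparrow1$. Then $\eta\to1$, $\theta\to1/14$, and
$(n_0,n_1,n_2)\to(13,7,1)/21$, so (A) eventually holds. Also $t\to t_1$, where
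$t_1^2=4\tau\sigma L^2/((2+\tau\mu)(2+\sigma\nu))<3$. Thus $p$ tends, uniformly on
$[0,2]$, to the positive polynomial $(s^2-2t_1s+3)/21$. All hypotheses of
Proposition~\ref{prop:suff} therefore hold for $\rho$ close to $1$. If
$\tau\sigma L^2>3$, then Proposition~\ref{prop:nec}(iii) applies for small $\mu$
and $\nu$.
\end{proof}

\begin{corollary}\label{cor:simple}
Let $\alpha=\beta=1/12$ and $\tau\sigma L^2\le144/49$, and suppose that
$m:=\min\{\tau\mu,\sigma\nu\}\le4$. Then the smallest rate of the method is
exactly $1/(1+m)$.
\end{corollary}

\begin{proof}
Let $\rho:=1/(1+m)\ge1/5$. The upper bound in \eqref{eq:window} is then at least
$3/32>1/12$. We have $1+13\rho\le14\sqrt\rho$ on $[1/169,1]$, so
\[
\tau\sigma L^2(\alpha+\rho+\rho\alpha)^2\le\frac{(1+13\rho)^2}{49}\le4\rho
\le\rho(1+\rho+\rho\tau\mu)(1+\rho+\rho\sigma\nu).
\]
Theorem~\ref{thm:exact} gives rate $\rho$, and Proposition~\ref{prop:nec}(i)
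excludes smaller ones.
\end{proof}

With $\tau\mu=\sigma\nu$ and $\tau\sigma L^2=144/49$, this choice has the leading
constant $12/7\approx1.714$, against the optimal $\sqrt3\approx1.732$.

\section{Linear Convergence of Function Values}\label{sec:values}

In \cite[Theorem~4.1]{Oy2} the function values are taken at weighted averages of
the iterates, and the error is $O(\xi^k)$. The hypotheses there imply
\eqref{eq:oy} with $\mu,\nu$ in place of $2\mu,2\nu$, and hence
$\xi>1-1/\sqrt\kappa$. We work instead at the last iterate, and with the duality
gap
\[
\mathcal G(x,y):=\sup_{y'\in\Hc_2}f(x,y')-\inf_{x'\in\Hc_1}f(x',y).
\]

\begin{lemma}\label{lem:gap}
Let $k\ge1$, and put
\[
r_1^k:=\frac{x^{k-1}-x^k}\tau+K^*(y^k-\bar y^k),\qquad
r_2^k:=\frac{y^{k-1}-y^k}\sigma+K(\bar x^{k-1}-x^k).
\]
Then the following hold.
\begin{enumerate}
\item $\abs{f(z^k)-f(z^*)}\le\mathcal G(z^k)$.
\item $\frac\mu2\norm{x^k-x^*}^2+\frac\nu2\norm{y^k-y^*}^2\le\mathcal G(z^k)
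\le\frac1{2\mu}\norm{r_1^k}^2+\frac1{2\nu}\norm{r_2^k}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Both $f(z^k)$ and $f(z^*)$ lie between $\inf f(\cdot,y^k)$ and
$\sup f(x^k,\cdot)$.

(ii): We have $\mathcal G(z^k)\ge f(x^k,y^*)-f(x^*,y^k)$. The functions
$f(\cdot,y^*)$ and $-f(x^*,\cdot)$ are strongly convex with moduli $\mu,\nu$ and
minimizers $x^*,y^*$, which gives the left inequality. By \eqref{eq:alg}, $r_1^k$
is a subgradient of $f(\cdot,y^k)$ at $x^k$, and $r_2^k$ is a subgradient of
$-f(x^k,\cdot)$ at $y^k$. Strong convexity therefore gives
\[
f(z^k)-\inf f(\cdot,y^k)\le\frac{\norm{r_1^k}^2}{2\mu},\qquad
\sup f(x^k,\cdot)-f(z^k)\le\frac{\norm{r_2^k}^2}{2\nu}.
\]
Their sum is the right inequality.
\end{proof}

\begin{theorem}\label{thm:values}
Let $\tau,\sigma>0$, $\alpha,\beta\ge0$, and $\rho\in(0,1)$. The method has rate
$\rho$ if and only if there is a constant $C$ such that, for all data and all
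starting points,
\[
(\forall k\ge1)\qquad\mathcal G(z^k)\le C\rho^{2k}\norm{z^0-z^*}^2 .
\]
In that case $\abs{f(z^k)-f(z^*)}$ obeys the same bound. In particular, under
\eqref{eq:window}, this bound on the gap holds if and only if \eqref{eq:iff} does.
\end{theorem}

\begin{proof}
The vectors $r_1^k$ and $r_2^k$ are bounded linear expressions in $z^k-z^{k-1}$
and $x^{k-1}-x^{k-2}$. If the method has rate $\rho$, their norms are therefore at
most $C\rho^kR$, and Lemma~\ref{lem:gap} gives both bounds. The converse follows
from the left inequality in Lemma~\ref{lem:gap}(ii). The last sentence is then
Theorem~\ref{thm:exact}.
\end{proof}

\begin{corollary}
With the parameters of Theorem~\ref{thm:tuning}\textup{(iii)},
\[
(\forall k\ge1)\qquad
\abs{f(z^k)-f(z^*)}\le\mathcal G(z^k)
\le C\big(1+\sqrt{3/\kappa}\big)^{-2k}\norm{z^0-z^*}^2 .
\]
The infimum, over all constant parameters, of the worst-case linear factor of the
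duality gap is $1-2\sqrt3/\sqrt\kappa+O(1/\kappa)$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:values} with Theorem~\ref{thm:tuning}(i) and (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BUG}
S.~Banert, M.~Upadhyaya, and P.~Giselsson.
The Chambolle--Pock method converges weakly with $\theta>1/2$ and
$\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, second edition, 2017.

\bibitem{BR}
L.~Brice\~no-Arias and F.~Rold\'an.
Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford
splitting. arXiv:2601.12190, 2026.

\bibitem{CP11}
A.~Chambolle and T.~Pock.
A first-order primal-dual algorithm for convex problems with applications to
imaging. \emph{J. Math. Imaging Vision}, 40(1):120--145, 2011.

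\bibitem{CP16}
A.~Chambolle and T.~Pock.
On the ergodic convergence rates of a first-order primal-dual algorithm.
\emph{Math. Program.}, 159:253--287, 2016.

\bibitem{GTD}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut.
Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem{GS}
U.~Grenander and G.~Szeg\H{o}.
\emph{Toeplitz Forms and Their Applications}.
University of California Press, 1958.

\bibitem{LRP}
L.~Lessard, B.~Recht, and A.~Packard.
Analysis and design of optimization algorithms via integral quadratic constraints.
\emph{SIAM J. Optim.}, 26(1):57--95, 2016.

\bibitem{MSE}
S.~Michalowsky, C.~Scherer, and C.~Ebenbauer.
Robust and structure exploiting optimisation algorithms: an integral quadratic
constraint approach. \emph{Internat. J. Control}, 94(11):2956--2979, 2021.

\bibitem{Oy1}
H.~Ouyang.
Alternating proximity mapping method for convex-concave saddle-point problems.
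arXiv preprint, 2023.

\bibitem{Oy2}
H.~Ouyang.
Alternating proximity mapping method for strongly convex-strongly concave
saddle-point problems. arXiv preprint, October 2023.

\bibitem{PS}
S.~Pokutta and B.~Stellato.
The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex
optimization. arXiv:2610.15125, 2026.

\bibitem{Tan}
P.~Tan.
Acceleration of saddle-point methods in smooth cases. arXiv:1612.04141, 2016.

\bibitem{U}
M.~Upadhyaya.
The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and
$\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$.
arXiv:2604.06423, 2026.

\bibitem{UBDT}
M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, and A.~B. Taylor.
An optimal first-order method for smooth and strongly convex composite
optimization and its stationary limit. arXiv:2605.22929, 2026.

\bibitem{ZF}
G.~Zames and P.~L. Falb.
Stability conditions for systems with monotone and slope-restricted
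nonlinearities. \emph{SIAM J. Control}, 6(1):89--108, 1968.

\bibitem{ZHZ}
J.~Zhang, M.~Hong, and S.~Zhang.
On lower iteration complexity bounds for the convex concave saddle point problems.
\emph{Math. Program.}, 194:901--935, 2022. arXiv:1912.07481.

\bibitem{WC}
On the Chambolle--Pock method for weakly convex-strongly concave problems.
arXiv:2612.33527, 2026.

\end{thebibliography}

\end{document}
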